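\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath}
\usepackage{enumitem}

\newcommand{\Embed}{\mathrm{Embed}}
\newcommand{\Extract}{\mathrm{Extract}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\title{Short Proofs of the Complexity Bound for LLM Steganography and the Hypotheses It Needs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Suppose a covertext $M_1$ is rewritten, with its meaning intact, into a stegotext $M_2$ that carries a payload $P$.
Shportko states that $K(M_2)\ge K(M_1)+K(P)-O(\log n)$, where $K$ is Kolmogorov complexity and $n=|M_1|+|M_2|$, and derives this from symmetry of information.
As printed, the statement is false.
Its proof relies on two further premises: a message determines its semantic description, and the payload is independent of the covertext.

We repair the statement and give short, self-contained proofs.
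If the first premise is imposed on both messages, the pigeonhole principle gives the bound with error $O(1)$ and without independence, but only finitely many payloads are then possible.
If it is imposed on the stegotext alone, payloads can be long, and a union bound handles independently sampled inputs.
Neither proof uses symmetry of information.
For individual strings, a direct count due to Kolmogorov and Levin proves the bound in every case in which a computable scheme satisfies it.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A language model can pass a secret to another model through its choice of words.
Anyone monitoring the exchange would like to know that the secret must leave a trace.
The main theorem of Shportko~\cite[Theorem~1]{Shportko2026} offers such a guarantee: every lossless semantic-preserving embedding is said to satisfy
\begin{equation}
\label{eq:bound}
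K(M_2)\;\ge\;K(M_1)+K(P)-O(\log n).
\end{equation}

Two questions arise.
The first is when \eqref{eq:bound} is true.
Step~1 of the original proof infers $K(S\mid M_2)=O(1)$ from $K(M_2\mid S)=O(1)$, where $S$ is the semantic description.
Step~5 asserts $K(P\mid M_1)\ge K(P)-O(1)$.
Neither follows from the definitions.
The second question is how little is needed to prove the bound once these premises are supplied.
The original proof has six steps, two of which cite the Kolmogorov--Levin theorem, as symmetry of information and as the chain rule.

This paper gives the following answers.
\begin{enumerate}[leftmargin=*,nosep]
\item The printed theorem is false, so it has no proof in its literal generality (Section~\ref{sec:false}).
\item If the inference of Step~1 is built into the notion of a semantic description, the theorem holds as worded. The proof is one use of the pigeonhole principle (Section~\ref{sec:twoway}).
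\item If the inference is granted only for the stegotext, a union bound proves \eqref{eq:bound} with high probability for independently sampled inputs (Section~\ref{sec:sampled}).
\item For individual strings we compute the gap in \eqref{eq:bound} from first principles. This recovers the bound under exactly the premises of the original proof, and under weaker ones (Section~\ref{sec:exact}).
\end{enumerate}

\section{Related Work}
\label{sec:related}

\paragraph{Complexity and steganography.}
The model and the inequality are Shportko's~\cite{Shportko2026}, and we know of no other proof or correction of that theorem.
Its closest probabilistic relative is the work of Kalker and Willems~\cite{Kalker2002} on reversible data hiding, where the receiver must restore the cover and the payload rate is limited by the gain in entropy.
Some hypothesis of this kind is to be expected.
In a perfectly secure stegosystem~\cite{Cachin2004,Ryabko2008}, covertext and stegotext have the same distribution, and hence so do their complexities.

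\paragraph{Symmetry of information.}
The Kolmogorov--Levin theorem~\cite{Zvonkin1970} says that $K(x,y)=K(x)+K(y\mid x)$ up to a logarithmic term.
Zimand~\cite[Section~1.1]{Zimand2012} presents the standard proof, which counts the well-filled rows of a table.
Bauwens and Shen~\cite{Bauwens2013} prove a sharper form using a priori probability.
The count in Section~\ref{sec:exact} is the standard one, and we claim no novelty for it.

\paragraph{Compressing random data.}
A fixed code is unlikely to be much shorter than the Shannon code of the true source.
This is Barron's no-hypercompression inequality~\cite{Barron1985,Grunwald2007}.
Lemma~\ref{lem:union} applies its proof to an embedding.

\section{Theoretical Results}
\label{sec:theory}

\paragraph{Notation.}
We write $K(x\mid y)$ for plain Kolmogorov complexity on a fixed optimal machine, and $K(x)$ when $y$ is empty.
Pairs are coded as $\pair{x}{y}=1^{|x|}0xy$, and $K(x,y)=K(\pair{x}{y})$.
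Logarithms are binary, and $O(\log n)$ means $O(\log(n+2))$.
Constants never depend on the individual messages.
They may depend on the scheme, as they do in the original proof, which absorbs the length of the extractor.

We use only two facts, both immediate from the definition of $K$.
\begin{description}[leftmargin=*,nosep]
\item[Counting.] There are $2^k$ programs of length $k$. So for each $y$, fewer than $2^k$ strings $x$ have $K(x\mid y)<k$.
\item[Composition.] Descriptions of lengths $a$ and $b$ can be joined and passed to a fixed algorithm using $a+b+O(\log a)$ bits. In particular, $K(x\mid y)\le K(x)+O(1)$ and $K(x)\le|x|+O(1)$.
\end{description}

Let $\mathcal M$ and $\mathcal P$ be nonempty sets of strings, and let $\Embed$ map $\mathcal M\times\mathcal P$ to $\mathcal M$.
We always put $M_2=\Embed(M_1,P)$ and $n=|M_1|+|M_2|$.

\begin{definition}[The Printed Hypotheses]
\label{def:printed}
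Following~\cite{Shportko2026}, the embedding is \emph{lossless} if a fixed program $\Extract$ always returns $P$ on input $M_2$.
It is \emph{semantic-preserving} if for all $M_1$ and $P$ some string $S$ satisfies $K(M_i\mid S)=O(1)$ for $i=1,2$.
\end{definition}

The inference of Step~1 can be granted for both messages, which Definition~\ref{def:printed} treats alike, or only for $M_2$, where the original proof uses it.

\begin{definition}[The Two Repairs]
\label{def:repairs}
A lossless semantic-preserving embedding is
\begin{enumerate}[label=(\alph*),nosep]
\item \emph{two-way} if $S$ can always be chosen so that, in addition, $K(S\mid M_i)=O(1)$ for $i=1,2$;
\item \emph{reversible} if $S$ can always be chosen so that, in addition, $K(S\mid M_2)=O(1)$.
\end{enumerate}
\end{definition}

A lossless embedding is reversible exactly when $K(M_1\mid M_2)=O(1)$.
For one direction, compose the programs that lead from $M_2$ to $S$ and from $S$ to $M_1$.
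For the other, take $S=M_2$.

\subsection{The Printed Statement}
\label{sec:false}

\begin{proposition}
\label{prop:false}
Under Definition~\ref{def:printed}, the bound \eqref{eq:bound} can fail by $\Omega(n)$.
It can do so \textup{(a)} for a reversible embedding, and \textup{(b)} for payloads with $K(P\mid M_1)\ge K(P)-O(1)$.
\end{proposition}

\begin{proof}
Every embedding is semantic-preserving, since we may take $S=\pair{M_1}{M_2}$.
Both examples below are lossless and have $n=\Theta(m)$.

(a) Let $\Embed(x,p)=\pair{x}{p}$ on all strings.
Take $M_1=P=x$, where $K(x)\ge|x|=m$.
Then $K(M_2)\le m+O(1)$, whereas $K(M_1)+K(P)\ge 2m$.

(b) Let messages be pairs $\pair{s}{u}$, thought of as a meaning $s$ and a list $u$ of choices among synonyms.
Let $\Embed(\pair{s}{u},p)=\pair{s}{p}$.
By counting, some $M_1=\pair{s}{u}$ with $|s|=m$ and $|u|=2m$ has $K(M_1)\ge 3m$.
Likewise, some $P$ of length $m$ has $K(P\mid M_1)\ge m\ge K(P)-O(1)$.
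The $2m$-bit string $sP$ determines $M_2$, so $K(M_2)\le 2m+O(1)$.
\end{proof}

In (b), a payload of complexity $m+O(1)$ \emph{lowers} the complexity of the text.
This also refutes the strict increase claimed in~\cite[Corollary~2]{Shportko2026}.

\subsection{A Pigeonhole Proof for Two-Way Embeddings}
\label{sec:twoway}

\begin{theorem}
\label{thm:twoway}
A two-way embedding satisfies, for all $M_1$ and $P$,
\[
K(M_2)\;\ge\;K(M_1)+K(P)-O(1).
\]
\end{theorem}

\begin{proof}
\emph{Step 1 (The covertext).}
Passing from $M_2$ through $S$ to $M_1$ gives $K(M_1)\le K(M_2)+O(1)$.

\emph{Step 2 (The payload).}
Passing the other way gives $K(M_2\mid M_1)<b$ for a constant $b$.
A fixed covertext therefore has fewer than $2^b$ stegotexts.
Distinct payloads need distinct stegotexts, so $\mathcal P$ is finite and $K(P)=O(1)$.
Add this to Step~1.
\end{proof}

The proof needs neither independence nor the chain rule, and it removes the logarithmic loss.
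It also shows that this repair admits only finitely many payloads.
Reversible embeddings have no such limit, as $\Embed(x,p)=\pair{x}{p}$ shows, and we treat them next.

\subsection{A Union Bound for Sampled Inputs}
\label{sec:sampled}

Fix a reversible embedding and an integer $b$ such that $K(M_1\mid M_2)<b$ always.
By Proposition~\ref{prop:false}(a), some form of independence is now required.
Here it means independent sampling, as in the experiments of~\cite{Shportko2026}.
Let $0<\delta<1$.

\begin{lemma}
\label{lem:union}
Draw $M_1\sim\mu$ and $P\sim\nu$ independently.
Let $w\ge0$ be a function on strings with $\sum_z w(z)\le1$.
With probability at least $1-\delta$,
\[
-\log w(M_2)\;\ge\;-\log\mu(M_1)-\log\nu(P)-b-\log(1/\delta).
\]
\end{lemma}

\begin{proof}
A pair $(x,p)$ that violates the inequality has probability
\[
\mu(x)\nu(p)\;<\;\delta\,2^{-b}\,w(\Embed(x,p)).
\]
Each stegotext comes from one payload and fewer than $2^b$ covertexts.
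So these probabilities sum to at most $\delta\sum_z w(z)\le\delta$.
\end{proof}

A \emph{computable source} is a sequence of finitely supported rational distributions whose $m$-th probability table is printed by a fixed algorithm on input $m$.
Examples are $m$ fair bits, or $m$ tokens from a fixed finite-precision language model.

\begin{theorem}
\label{thm:sampled}
Draw $M_1\sim\mu_m$ and $P\sim\nu_m$ independently from fixed computable sources, where $\mu_m$ is supported on strings of length at least $m$.
With probability at least $1-\delta$, a reversible embedding satisfies
\[
K(M_2)\;\ge\;K(M_1)+K(P)-O(\log n)-\log(1/\delta),
\]
with a constant that may depend on the sources.
In particular, \eqref{eq:bound} holds with probability at least $1-1/m$.
\end{theorem}

\begin{proof}
\emph{Step 1 (The output).}
Put $w(z)=2^{-K(z)}/(K(z)+2)^2$.
By counting, $\sum_z w(z)\le\sum_{k\ge0}(k+2)^{-2}<1$.
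Also $-\log w(M_2)=K(M_2)+O(\log n)$.

\emph{Step 2 (The inputs).}
Sort the table of $\mu_m$ by decreasing probability, breaking ties lexicographically.
The rank of $M_1$ is at most $1/\mu_m(M_1)$, and together with $m$ it determines $M_1$.
Hence $K(M_1)\le-\log\mu_m(M_1)+O(\log m)$, and likewise for $P$.
Substitute these bounds into Lemma~\ref{lem:union} and use $m\le n$.
\end{proof}

\subsection{A Direct Count for Individual Strings}
\label{sec:exact}

To treat every input, we measure how far each missing premise fails:
\[
L=K(M_1\mid M_2),\qquad J=K(P)-K(P\mid M_1).
\]
Thus $L$ is the part of the covertext that the embedding erases, and $J$ is the part of the payload that the covertext already contains.
The original proof covers the case in which both are $O(1)$.

\begin{theorem}
\label{thm:exact}
A lossless embedding satisfies, for all $M_1$ and $P$,
\[
K(M_2)\;\ge\;K(M_1)+K(P)-L-J-O(\log n).
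\]
If $\Embed$ is computable, equality holds up to $O(\log n)$.
\end{theorem}

\begin{proof}
\emph{Step 1 (A list of pairs).}
Let $k=K(M_1,P)$.
Composing a program for $M_2$, a program for $M_1$ given $M_2$, and $\Extract$ gives
\[
k\;\le\;K(M_2)+L+O(\log n),
\]
so $k=O(n+1)$.
Run all $2^k$ programs of length $k$ in parallel on a fixed schedule, and list the pairs they output as they halt.
Among the entries with first component $M_1$, let the $i$-th be $\pair{M_1}{P}$.
Put $r=\lfloor\log i\rfloor\le k$.

\emph{Step 2 (Two positions).}
Given $M_1$, the numbers $k$ and $i$ determine $P$, so
\[
K(P\mid M_1)\;\le\;r+O(\log n).
\]
Now record each string at the moment it occurs as a first component for the $2^r$-th time.
This record can be generated from $k$ and $r$, has at most $2^{k-r}$ entries, and contains $M_1$.
Giving the position of $M_1$ in it yields
\[
K(M_1)\;\le\;k-r+O(\log n).
\]
Adding the three displays proves the inequality.

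\emph{The reverse direction.}
The count just made shows $K(x)+K(y\mid x)\le K(x,y)+O(\log n)$ for any pair of complexity $O(n+1)$.
Apply it to $\pair{M_2}{M_1}$.
If $\Embed$ is computable, this pair can be computed from $M_1$ and $P$, so
\[
K(M_2)+L\;\le\;K(M_1)+K(P\mid M_1)+O(\log n).\qedhere
\]
\end{proof}

\begin{corollary}[Exact Range of the Bound]
\label{cor:range}
For a lossless embedding, \eqref{eq:bound} holds on any family of inputs on which $L$ and $J$ are $O(\log n)$.
On such a family, $K(M_2)>K(M_1)$ whenever $K(P)$ exceeds a sufficiently large multiple of $\log(n+2)$.
If $\Embed$ is computable, \eqref{eq:bound} holds on no other family.
\end{corollary}

\begin{proof}
The first two claims follow by substitution.
For the third, \eqref{eq:bound} and the equality in Theorem~\ref{thm:exact} give $L+J\le O(\log n)$.
Since $L\ge0$ and $J\ge-O(1)$, both are $O(\log n)$.
\end{proof}

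\paragraph{Interpretation.}
The Kolmogorov--Levin count appears here for a reason.
Suppose we knew \eqref{eq:bound} only for $\Embed(x,p)=\pair{x}{p}$ and $J=O(1)$.
Given any $x$ and $y$, put $t=K(y\mid x)$.
Run all $t$-bit programs on $x$ in parallel, and let $p$ be the first to output $y$.
Then $K(p\mid x)\ge t-O(1)$ and $K(p)\le t+O(1)$, so $J=O(1)$ and $K(p)=t+O(1)$.
Moreover, $p$ is computable from $x$, $y$ and $t$.
Up to $O(\log(|x|+|y|))$, we would therefore have
\[
K(x)+K(y\mid x)\;\le\;K(x,p)\;\le\;K(x,y).
\]
This is the hard half of symmetry of information.
Any proof of the bound for reversible embeddings and individual strings is thus within a few lines of proving that theorem.

\section{From Complexity to Model Surprisal}
\label{sec:proxy}

In~\cite{Shportko2026}, the bound is transferred to perplexity by assuming that a model's log-loss approximates $K$.
Lemma~\ref{lem:union} reaches log-loss directly, because its weight $w$ is arbitrary.

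\begin{corollary}
Draw $M_1$ from a language model $\mu$ on finite texts, and independently draw a uniform $\ell$-bit payload.
For a reversible embedding, with $b$ as in Section~\ref{sec:sampled}, with probability at least $1-\delta$,
\[
-\log\mu(M_2)\;\ge\;-\log\mu(M_1)+\ell-b-\log(1/\delta).
\]
\end{corollary}

\begin{proof}
Take $w=\mu$ in Lemma~\ref{lem:union}.
\end{proof}

This bounds total surprisal.
Perplexity per token need not rise, since the stegotext may be longer.

\section{Discussion and Conclusion}
\label{sec:conclusion}

Up to a logarithmic term, a computable lossless embedding changes the complexity of a text by $K(P\mid M_1)-K(M_1\mid M_2)$: the new information it writes, less the old information it erases.
The bound \eqref{eq:bound} is the case in which almost all of the payload is new and almost nothing is erased.
For two-way embeddings, and for reversible embeddings with sampled inputs, it can be proved without the chain rule and without enumerating programs.

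\textbf{Limitations.}
We prove repaired statements, because the printed one is false.
Theorem~\ref{thm:twoway} keeps the original wording, but its hypothesis allows only finitely many payloads.
Theorem~\ref{thm:sampled} allows long payloads, but needs computable sources and has a small failure probability.
Theorem~\ref{thm:exact} has neither restriction and contains everything the original argument proves about \eqref{eq:bound}.
Its lower bound replaces two citations by one explicit count and does not need a computable encoder, but we have not simplified the classical count itself.

\textbf{Future work.}
Paraphrasing usually discards some of the original wording, so $L$ may be large in practice.
Estimating $L$ for actual LLM encoders would show whether an increase in complexity should be expected from them.

\end{document}
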